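\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Cascades of Linear Correctors: a Universal Law\\ for Arbitrary Errors in Randomly Perturbed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In high dimension, a hyperplane can cut one error of an Artificial Intelligence (AI) system off from its correct responses. We determine how many hyperplanes are needed when the errors are numerous and arbitrarily placed. Take any $M$ points in the unit ball of $\RR^n$ and perturb them independently and uniformly within a fixed, arbitrarily small radius. Assume that $M/n\to\infty$ and $M\le n^{4/3}$. With probability tending to one, \emph{every} set of $pM$ errors, even one chosen after the perturbation, is corrected exactly by a cascade of at most $(2H(p)+o(1))M/(n\ln\ln(M/n))$ linear correctors, where $H$ is the binary entropy in nats. For almost all sets of errors this number is optimal up to the $o(1)$ term, whatever the original points were. It remains optimal among communities of linear experts in which a fixed odd number of the most self-confident experts vote. The lower bound holds for all independent samples with the Smeared Absolute Continuity property. Correctors that work in parallel and avoid all correct responses are weaker: order $(M/n)\ln(M/n)$ of them may be necessary. The optimal cascades are shown to exist, but no fast algorithm for finding them is given.
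\end{abstract}

\begin{IEEEkeywords}
error correction, stochastic separation, communities of experts, storage capacity, smoothed analysis, measure concentration
\end{IEEEkeywords}

\section{Introduction}

A deployed AI system accumulates a record of mistakes, and it is often cheaper to patch the system than to train it again. Gorban, Grechuk and Tyukin \cite{GGT} proposed to do this with the simplest devices available. A linear corrector recognises a mistake by one linear inequality. Many mistakes are grouped into clusters and handled by a cascade of correctors. On a larger scale, the work is shared by a community of small experts, and the most self-confident of them take the decision.

The theorems of \cite{GGT} justify the first step. One point can be separated from exponentially many others if the distribution has the Smeared Absolute Continuity (SmAC) property. The most flexible example is an \emph{arbitrary} data set after a small random perturbation. These theorems spend one corrector on each error. They leave open how long a cascade has to be, how much is gained by clustering the errors, and whether a community is more economical than a cascade.

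We answer these questions for $M$ randomly perturbed points in $\RR^n$, with a fixed perturbation radius, in the range
\begin{equation}\label{range}
n\to\infty,\qquad M/n\to\infty,\qquad M\le n^{4/3}.
\end{equation}
Write $H(p)=-p\ln p-(1-p)\ln(1-p)$ and
\[
R=M/n,\qquad L=\ln R,\qquad K_*=\frac{2R}{\ln L}=\frac{2M}{n\ln\ln(M/n)} .
\]
The following statements hold with probability tending to one.
\begin{itemize}
\item Order $RL$ parallel correctors, each avoiding all correct responses, suffice for every set of errors. For a small perturbation radius this order can be necessary (Proposition~\ref{width} and Example~\ref{parallel}).
\item A cascade of at most $(H(p)+o(1))K_*$ correctors suffices for every set of $pM$ errors (Theorem~\ref{cascade}). The errors may be chosen by an adversary who sees the perturbed data.
\item For almost all sets of $pM$ errors, $(H(p)-o(1))K_*$ units are necessary. This is true for cascades and for communities of linear experts with a fixed odd number of voters. It requires only that the points be independent and SmAC (Theorem~\ref{count} and Corollary~\ref{law}).
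\end{itemize}

The leading term depends neither on the original points nor on the perturbation radius. Without perturbation there is no such law. If $M$ points lie on a line and errors alternate with correct responses, a cascade needs $M-1$ correctors. At the other extreme, there are sets of order $nK\ln K$ points in which every subset is cut out by a union of $K$ halfspaces \cite{CMK}. A small perturbation brings both extremes to $(\frac12+o(1))\log_2\ln K$ points per weight, for $K\to\infty$ and $K\le n^{1/4}$ (Corollary~\ref{shatter}).

Two ideas are used. For the construction, we find many almost orthogonal halfspaces, each of which nearly separates a large one-coloured group of points. They cannot all be spoiled at once, and the resulting failure probability is small enough to treat all sets of errors together. For the lower bound, we surround each community by a cloud of almost equivalent communities and map the cloud into one convex body. Each cloud occupies a definite volume there, and the body is small.

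\section{Cascades, Communities, and Data}

Let $x_1,\dots,x_M\in\RR^n$ be the inputs on which a legacy binary classifier has been tested, and let $E\subset\{1,\dots,M\}$ index its errors. A device \emph{selects} $E$ if it returns $1$ at $x_i$ for $i\in E$ and $0$ at all other data points. The answer $1$ reverses the legacy decision and the answer $0$ keeps it. Such a device corrects all the errors and damages no correct response in the sample.

\begin{definition}
A \emph{linear corrector} is an open halfspace together with an answer, $0$ or $1$. A \emph{cascade} of length $K$ is an ordered list of $K$ linear correctors. At a point $x$ it returns the answer of the first halfspace that contains $x$, and $0$ if there is none.
\end{definition}

The head of the list is the corrector that was attached last and therefore overrides the others. In learning theory such cascades are called neural decision lists \cite{MG}.

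\begin{definition}
A \emph{community} consists of $K$ affine functions $f_1,\dots,f_K$, called experts. Expert $j$ has opinion $\sign f_j(x)$ and self-confidence $|f_j(x)|$. For $1\le k\le K$, the \emph{record} at $x$ is the vector in $\{-1,0,1\}^K$ that contains the opinions of the $k$ most self-confident experts and zeros elsewhere. A \emph{decision rule} maps records to $\{0,1\}$. We require that at every data point these $k$ experts are uniquely determined and have nonzero outputs.
\end{definition}

Three comments are in order.
\begin{itemize}
\item The rules of \cite{GGT} that we have in mind are ``winner takes all'' ($k=1$) and simple majority voting. Votes weighted by self-confidence are not covered.
\item Adding a large constant to all the experts turns $|f_j|$ into $f_j$ on the data. Hence nearest-prototype classifiers and linear top-$k$ routers are included.
\item A cascade of length $K$ is reproduced on the data by majority voting among $K+k$ experts, for any odd $k$. Write its halfspaces as $\{l_j>0\}$, with no data on the boundaries. Take $f_j=\pm(b+t^{K-j}l_j)$, with the sign given by the answer, and $f_{K+1}=-b$, choosing first $t$ and then $b$ large. Add $k-1$ constant experts of still greater self-confidence whose votes cancel.
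\end{itemize}

We use two data models from \cite{GGT}. The unit ball is denoted by $\BB_n$.

\begin{definition}
Independent points $x_1,\dots,x_M$ have the \emph{SmAC property} if there are constants $A,B\in(0,1)$ and $C_0$, independent of $n$ and $M$, such that
\[
\PP(x_i\in\BB_n\setminus S)\ge1-C_0B^n
\]
for every $i$ and every convex set $S$ with $\vol S\le A^n\vol\BB_n$.
\end{definition}

\begin{definition}
Fix $\sigma\in(0,1]$. Let $y_1,\dots,y_M$ be arbitrary non-random points with $\|y_i\|\le1-\sigma$. The \emph{randomly perturbed data} are $x_i=y_i+\sigma u_i$, where the $u_i$ are independent and uniform in $\BB_n$.
\end{definition}

Randomly perturbed data are SmAC with $A=\sigma/2$, $B=1/2$ and $C_0=1$. After scaling, so are independent samples from product distributions in a cube with bounded coordinate densities \cite{GGT}. In neither model need the points be identically distributed.

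Below, ``with high probability'' means with probability tending to one, and $n$ is sufficiently large. The positive constants $c,C$ may change from line to line. They, and all $o(\cdot)$ and $O(\cdot)$ estimates, may depend on fixed parameters such as $\sigma$, but are uniform in the points $y_i$ and in the subsets and colourings considered. We write $(\cdot,\cdot)$ for the inner product and $\|\cdot\|_F$ for the Frobenius norm. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

\section{Stochastic Separation of Arbitrary Sets of Errors}

Separation of a single point is now well understood. Optimal bounds for Fisher's discriminant were found in \cite{GGT21}, and exponential linear separability of i.i.d. samples was characterised in \cite{OneShot}. Separation of a \emph{prescribed} group of points is related to the neighbourliness of random polytopes, where the natural group size is of order $n/L$ \cite{DT}. We shall see that a well chosen group can have size of order $n\ln L$.

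The closest earlier result is due to Montanari, Zhong and Zhou \cite{MZZ}. They showed that $M$ standard Gaussian points leave some halfspace at a large distance $t$ from the origin empty up to $M\bar\Phi(t)\approx n\ln t$. Their factor $\ln t$, with $t$ of order $\sqrt L$, is the origin of our iterated logarithm. For a cascade we need a statement of this kind for arbitrary centres $y_i$, and simultaneously for all colourings and for all the subsets that earlier correctors may leave behind.

Throughout this section the data are randomly perturbed and \eqref{range} holds. We multiply all vectors by $\sqrt n$ and collect them as the rows of $M\times n$ matrices, so that $X=Y+\sigma U$ and all rows have norm at most $\sqrt n$.

\subsection{Parallel correctors}

We begin with a version of the Garnaev--Gluskin theorem \cite{GG} for perturbed data. The proof uses Maurey's sampling argument, as in \cite{LM}.

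\begin{proposition}\label{width}
With high probability, for every $\Delta\in\RR^M$ there is $w\in\RR^n$ such that
\[
\|\Delta-Xw\|_\infty\le C\sqrt{L/n}\,\|\Delta\|.
\]
In particular, every group of at most $cn/L$ data points is separated from all the other data points by a hyperplane.
\end{proposition}

\begin{proof}
Let $\mathcal M(\xi)$ denote the supremum of the density of $\xi$. Independent random vectors in $\RR^n$ satisfy $\mathcal M(\sum\xi_i)^{-2/n}\ge e^{-1}\sum\mathcal M(\xi_i)^{-2/n}$ \cite{BC}. Hence, for a fixed $z\in\RR^M$, the inequality
\begin{equation}\label{smallball}
\|X^\top z\|\ge e^{-4}\sigma\sqrt n\,\|z\|
\end{equation}
fails with probability at most $e^{n/2-4n}$. Put $l=\lceil n/L\rceil$. There are at most $\binom{2M+l}{l}\le e^{2n}$ averages of $l$ signed coordinate vectors. With high probability, \eqref{smallball} holds for all of them.

Let $X^\top z=0$ and $\|z\|_1=1$. Let $z'$ be the average of $l$ independent vectors, each equal to $\sign(z_i)e_i$ with probability $|z_i|$. Then $\EE z'=z$, and
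\[
e^{-8}\sigma^2n\|z\|^2\le e^{-8}\sigma^2n\,\EE\|z'\|^2\le\EE\|X^\top z'\|^2\le n/l .
\]
Thus $\|z\|\le C\sqrt{L/n}$. The first claim follows from the duality
\[
\min_w\|\Delta-Xw\|_\infty=\max\{(z,\Delta):X^\top z=0,\ \|z\|_1\le1\}.
\]
For the second, take $\Delta$ to be the indicator of the group and use the halfspace $(w,x)>1/2$.
\end{proof}

So every set of errors is covered by $O(RL)$ halfspaces that contain no correct response. No choice of clusters improves this order in general.

\begin{example}[Errors inside the cloud]\label{parallel}
Let $\sigma<1/24$. There are points $y_i$ and a set of $\lfloor M/2\rfloor$ errors such that, with high probability, every halfspace without correct responses contains fewer than $n/L$ errors.
\end{example}

\begin{proof}
Put $y_i=0$ for the errors. Draw the other $y_i$ independently and uniformly from the ball of radius $\sqrt n/2$; by Fubini's theorem they can be fixed afterwards. For a unit vector $w$, a correct point satisfies $(w,x_i)>\sqrt L/4$ with probability at least $e^{-L/8-o(L)}\ge R^{-1/4}$. By the $\varepsilon$-net theorem \cite{HW}, $CnR^{1/4}L$ such points meet all halfspaces of probability at least $R^{-1/4}$, with high probability. Therefore a halfspace without correct points lies in $\{(w,x)>\sqrt L/4\}$ for some unit $w$.

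If it contains a set $S$ of $l=\lceil n/L\rceil$ errors, then $\|\sum_Su_i\|\ge l\sqrt L/(4\sigma)>6\sqrt{nl}$. The vectors $u_i$ satisfy $\EE e^{(a,u_i)}\le e^{\|a\|^2/2}$. A $1/2$-net of the sphere shows that such an $S$ exists with probability at most $\binom Ml5^ne^{-9n/2}\to0$.
\end{proof}

\subsection{Large halfspaces of one colour}

A cascade avoids this obstacle by peeling the cloud from the outside, removing points of both colours. Let $F$ be the span of the eigenvectors of $Y^\top Y$ with eigenvalues at most $M\ln n$, and let $P_F$ be the orthogonal projector onto $F$. Since $\tr Y^\top Y\le Mn$, the dimension $m=\dim F$ is at least $n-n/\ln n$. Put
\[
V_i=\sigma^2+\|P_Fy_i\|^2/m\in[\sigma^2,3],\qquad V_I=\max_{i\in I}V_i .
\]
The \emph{outer layer} of $I\subset\{1,\dots,M\}$ consists of the $i\in I$ with $V_i\ge V_I-1/L$. We call $I$ \emph{regular} if its outer layer has at least $ML^{-4}$ elements. These notions do not depend on the perturbation.

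\begin{proposition}\label{mono}
Fix $\eta\in(0,1/2)$ and $p_0,p_1>0$ with $p_0+p_1=1$. With high probability, the following holds for every regular set $I$ and every colouring of $I$ in colours $0$ and $1$. There are a colour $j$ and a halfspace that contains at least
\[
(1-2\eta)\frac{n\ln L}{2\ln(1/p_j)}
\]
points of $I$ of colour $j$, and no point of $I$ of the other colour.
\end{proposition}

\begin{proof}
In the first four steps, $I$ and its colouring are fixed, all sums are over $I$, and $U$ is replaced by a standard Gaussian matrix $G$. The subscript $I$ denotes restriction to the rows in $I$. Let $w\sim N(0,P_F/m)$ be independent of $G$, and put
\[
\hat w=w/\|w\|,\qquad g_i=(G\hat w)_i,\qquad z_i=(y_i,w)+\sigma g_i .
\]
The $g_i$ are independent standard normal variables, independent of $w$, and $z_i\sim N(0,V_i)$. Set
\[
\Lambda=(1-\eta)\tfrac n2\ln L,\qquad\Lambda'=(1-\eta/2)\tfrac n2\ln L .
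\]

\emph{Step 1: the colour and the threshold.} Choose $t_*>0$ with $\sum\PP(z_i>t_*)=\Lambda$. Some colour $j$ contributes a fraction $\theta\ge p_j$ of this sum. Call it red and the other colour blue. Regularity gives
\[ML^{-4}\,\bar\Phi\big(t_*/\sqrt{V_I-1/L}\big)\le\Lambda\le M\,\bar\Phi\big(t_*/\sqrt{V_I}\big),
\]
so $t_*^2/(2V_I)=L+O(\ln L)$. Consider a level $t=t_*+O(L^{-1/2})$. The indices with $V_i<V_I-L^{-1/2}$ contribute at most $ne^{-c\sqrt L}$ to $\sum\PP(z_i>t)$. For all the others,
\[
\PP(z_i>t)=(1+o(1))\,e^{-t_*(t-t_*)/V_I}\,\PP(z_i>t_*).
\]
Choose $t$ so that the exponential factor equals $1/\ln(1/p_j)$, and put $s=\Lambda/\ln(1/p_j)$. Let $t_i=t+1/L$ for red $i$ and $t_i=t$ for blue $i$. Then $t$ is of order $\sqrt L$, and
\begin{equation}\label{means}
\sum_{\rm red}\PP(z_i>t_i)=(\theta+o(1))s,\qquad\sum_{\rm blue}\PP(z_i>t_i)=(1-\theta+o(1))s .
\end{equation}

\emph{Step 2: typical directions.} Put $\tau_i=(t_i-(y_i,w))/\sigma$, so that $z_i>t_i$ means $g_i>\tau_i$. Call $i$ \emph{exceptional} if $\tau_i<\tau_*:=\sigma t/6$. Since $\tau_i=g_i-(z_i-t_i)/\sigma$, an exceptional index has $g_i<3\tau_*/2$ or $z_i-t_i>\sigma\tau_*/2$.

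Condition on $z_i>t_i$. The excess $z_i-t_i$ is stochastically dominated by an exponential variable with rate $t/3$. Given the value of $z_i$, the variable $g_i$ is normal with mean $\sigma z_i/V_i\ge2\tau_*$ and variance at most $1$. So $i$ is exceptional with conditional probability at most $e^{-cL}$. By \eqref{means} and the Cauchy--Schwarz inequality,
\begin{equation}\label{exceptional}
\EE\sum_{i\ \rm exceptional}\big[\mathbf 1\{z_i>t_i\}+(z_i-t_i)_+^2\big]\le ne^{-cL}.
\end{equation}
We have $\|YP_F\|^2\le M\ln n$ and $\varphi^2\le C\bar\Phi$. By the Gaussian Poincar\'e inequality, the sum of $\bar\Phi(\tau_i)$ over either colour has variance at most
\[
\frac{M\ln n}{m\sigma^2}\,\EE\sum\varphi(\tau_i)^2\le CRs\ln n=o(s^2).
\]
Put $q_i=0$ for exceptional $i$ and $q_i=\bar\Phi(\tau_i)\le e^{-cL}$ otherwise. With probability $1-o(1)$, the vector $w$ satisfies
\begin{equation}\label{typical}
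\begin{gathered}
\sum_{\rm red}q_i=(\theta+o(1))s,\qquad\sum_{\rm blue}q_i=(1-\theta+o(1))s,\\
\sum_{i\ \rm exceptional}\EE\big[(z_i-t_i)_+^2\mid w\big]\le ne^{-cL},\qquad\|w-\hat w\|\le n^{-1/3}.
\end{gathered}
\end{equation}
We call such $w$ \emph{typical}.

\emph{Step 3: planting a halfspace.} Let $\mathcal Z\subset\RR^I$ be the set of vectors in which all blue coordinates are at most $t$ and at least $(1-\eta)s$ red coordinates are at least $t+1/L$. Call a unit vector $u$ \emph{good for $G$} if $(Y+\sigma G)_Iu$ lies within Euclidean distance $\sqrt n\,L^{-2}$ of $\mathcal Z$.

Fix a typical $w$. Put $h_i=0$ for exceptional $i$, and otherwise
\[
h_i(g)=\mathbf 1\{g>\tau_i\}-q_i-\sqrt{\pi/2}\,\varphi(\tau_i)\sign g .
\]
The last two terms have total absolute value at most $q_i^{0.9}$. They ensure that
\begin{equation}\label{orth}
\EE h_i(g_i)=\EE g_ih_i(g_i)=0 .
\end{equation}
Let $\beta_i=1/\theta-1$ for red $i$ and $\beta_i=-1$ for blue $i$. Then
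\[
\mathcal L_w(G)=\prod\big(1+\beta_ih_i(g_i)\big)
\]
is the density, relative to the Gaussian law, of a probability measure $\PP_w$ under which the $g_i$ remain independent.

Under $\PP_w$, a non-exceptional red index has $z_i>t_i$ with probability $(1+o(1))q_i/\theta$. So at least $(1-\eta)s$ red indices do, with probability $1-o(1)$. For a non-exceptional blue index, the density on $\{z_i>t\}$ is multiplied by at most $q_i^{0.9}$. Together with \eqref{typical}, this gives $\EE_w\sum_{\rm blue}(z_i-t)_+^2\le ne^{-cL}$. Also, $\|Y(w-\hat w)\|\le n^{1/3}\sqrt{\ln n}$. Hence $\hat w$ is good with $\PP_w$-probability $1-o(1)$.

The function $\psi(b)=(1+b)\ln(1+b)-b$ is continuous on $[-1,\infty)$ and satisfies $0\le\psi(b)\le b^2$. Consequently,
\[
\EE_w\ln\mathcal L_w=\sum\EE\psi(\beta_ih_i)=\sum q_i\big(\psi(\beta_i)+o(1)\big)=s\ln\frac1\theta+o(s)\le(1+o(1))\Lambda .
\]
Since $(1+b)\ln^2(1+b)\le Cb^2$ on $[-1,1/p_j]$, the $\PP_w$-variance of $\ln\mathcal L_w$ is $O(s)$. Define
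\[
Z_w=\mathcal L_w\,\mathbf 1\{\hat w\text{ is good for }G,\ \ln\mathcal L_w\le\Lambda'\}
\]
for typical $w$, and $Z_w=0$ for all other $w$. We have shown that $\EE Z_w=1-o(1)$, where the expectation is over both $w$ and the Gaussian matrix $G$.

\emph{Step 4: many almost orthogonal good vectors.} Let $w'$ be an independent copy of $w$, with functions $h_i'$, and put $\rho=(\hat w,\hat w')$. The standard bound for spherical caps is
\begin{equation}\label{caps}
\PP(|\rho|\ge b)\le(1-b^2)^{(m-1)/2},\qquad0\le b\le1 .
\end{equation}
Set $r=1-L^{-1+\eta/4}$. Let $\hat h_{i,l}$ be the coefficients of $h_i$ in the orthonormal Hermite basis. Gaussian hypercontractivity \cite{Nelson} gives
\[
\sum_lr^l\hat h_{i,l}^2\le\big(\EE|h_i|^{1+r}\big)^{2/(1+r)}\le4q_i^{2/(1+r)}\le4q_i\exp(-cL^{\eta/4}).
\]
By \eqref{orth}, only degrees $l\ge2$ occur. For typical $w,w'$ with $|\rho|\le r$, we use $|\rho|^l\le\rho^2r^{l-2}$ to obtain
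\[
\EE_GZ_wZ_{w'}\le\prod_i\Big(1+\beta_i^2\sum_{l\ge2}\rho^l\hat h_{i,l}\hat h'_{i,l}\Big)\le\exp\big(C\rho^2s\,e^{-cL^{\eta/4}}\big)\le e^{m\rho^2/8}.
\]
For $|\rho|>r$ we use $\EE_GZ_wZ_{w'}\le e^{\Lambda'}$. By \eqref{caps},
\begin{equation}\label{second}
\EE\big[Z_wZ_{w'}(1+m\rho^2)\big]\le C+(1+m)\,e^{\Lambda'}\big(2L^{-1+\eta/4}\big)^{(m-1)/2}\le C+o(1).
\end{equation}

Let $\mathcal G$ be the set of matrices $G$ for which $\EE[Z_w\mid G]\ge1/2$ and $\EE[Z_wZ_{w'}\rho^2\mid G]\le C_1/m$. If $C_1$ is a large constant, then \eqref{second} and the inequalities of Paley--Zygmund and Markov give $\PP(\mathcal G)\ge c$. For $G\in\mathcal G$, reweight the law of $w$ proportionally to $Z_w$, and let $\nu$ be the resulting law of $\hat w$. It is supported on good vectors, and
\begin{equation}\label{spread}
\Big\|\int uu^\top d\nu(u)\Big\|_F^2=\iint(u,u')^2\,d\nu(u)\,d\nu(u')\le C/n .
\end{equation}

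\emph{Step 5: all sets and all colourings.} The Gaussian concentration inequality \cite{Ledoux} states that
\[
\PP(\mathcal G)\,\PP\big(\operatorname{dist}_F(G,\mathcal G)\ge b\big)\le e^{-b^2/4}.
\]
There are at most $3^M$ coloured subsets. With high probability, therefore, $G$ lies at distance less than $\sqrt{M\ln n}$ from the set $\mathcal G$ of \emph{every} regular coloured subset. Couple $U$ and $G$ so that corresponding rows have the same direction. Then $\EE\|U-G\|_F^2\le CM$, and $\|U-G\|_F\le\sqrt{M\ln n}$ with high probability. Assume these events and that of Proposition~\ref{width}.

Given a regular coloured set, choose $G'\in\mathcal G$ with $\|U-G'\|_F\le2\sqrt{M\ln n}$, and let $\nu$ be its measure. By \eqref{spread} and \eqref{range},
\[
\int\|(U-G')u\|^2d\nu(u)\le Cn^{-1/2}M\ln n\le nL^{-4}.
\]
So there is $u$ such that $X_Iu=z+\Delta$, with $z\in\mathcal Z$ and $\|\Delta\|\le2\sqrt n\,L^{-2}$. Extend $\Delta$ by zeros and apply Proposition~\ref{width}. We get $u'$ with
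\[
\|X_I(u-u')-z\|_\infty\le CL^{-3/2}<1/(2L).
\]
The halfspace $(u-u',x)>t+1/(2L)$ contains no blue point and at least $(1-\eta)s$ red points.
\end{proof}

The use of almost orthogonal solutions to strengthen concentration is borrowed from the theory of spin glasses \cite{Subag,HS}.

\subsection{Separation theorem for cascades}

\begin{theorem}\label{cascade}
Let $x_1,\dots,x_M$ be randomly perturbed data with a fixed $\sigma$, let \eqref{range} hold, and fix $\eta>0$. With high probability, every set $E\subset\{1,\dots,M\}$ is selected by a cascade of at most
\[
\big(H(|E|/M)+\eta\big)\,\frac{2M}{n\ln\ln(M/n)}
\]
linear correctors.
\end{theorem}

\begin{proof}
Fix a small $\eta'>0$. By compactness, there is a finite set of pairs $(p_0,p_1)$ such that every $p\in[0,1]$ satisfies
\[
p\ln(1/p_1)+(1-p)\ln(1/p_0)\le H(p)+\eta'
\]
for one of them. Assume the conclusion of Proposition~\ref{width}, and that of Proposition~\ref{mono} with $\eta'$ for all these pairs. Given $E$, choose the pair for $p=|E|/M$. Give colour $1$ to $E$ and colour $0$ to the rest. Assign weight $\ln(1/p_j)$ to each point of colour $j$. The total weight is at most $(H(p)+\eta')M$.

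Start with $I=\{1,\dots,M\}$ and repeat the following until $I$ is empty.
\begin{itemize}
\item If $I$ is regular, append the halfspace of Proposition~\ref{mono} to the list, with answer $j$, and remove its points from $I$.
\item Otherwise, set the outer layer of $I$ aside and remove it from $I$.
\end{itemize}
A step of the first kind removes weight at least $(1-2\eta')\frac n2\ln L$. There are at most $(H(p)+\eta')K_*/(1-2\eta')$ such steps.

A step of the second kind lowers $V_I$ by at least $1/L$ or ends the process. Hence at most $(3L+1)ML^{-4}$ points are set aside. Split them into one-coloured groups of size at most $cn/L$. By Proposition~\ref{width}, these groups are cut off from all other data points by $O(RL^{-2}+1)=o(K_*)$ correctors. Place these correctors at the head of the list. The first halfspace that contains any data point now has the colour of that point. It remains to take $\eta'$ small enough.
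\end{proof}

\section{Capacity of Communities for SmAC Distributions}

Cover \cite{Cover} showed that one halfspace stores two random labels per weight. Counting the sign patterns of linear forms gives an upper bound of order $\ln K$ per weight for networks of $K$ units \cite{MD,BEHW}, and for specially arranged points this order is attained \cite{CMK}. To improve the bound one must use the distribution. For Gaussian data, Montanari and Zhou \cite{MZ} bounded the possible $K$-dimensional projections of a sample in terms of transport distance and relative entropy, and derived capacity bounds for networks with a margin.

We assume neither Gaussian data nor a margin. Some experts may be almost equal, and their scales may differ enormously, as they do in a cascade. We perturb the weights randomly, as in PAC-Bayesian arguments \cite{LST}, with a covariance adapted to the community. The reference measure comes from a volume estimate, which plays the part that the volume of a convex hull plays in \cite{GGT}.

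Throughout this section the points are independent and SmAC, $n\le M=e^{o(n)}$, and $1\le k\le K=o(n^{1/3})$. Put
\[
d=n+1,\qquad D=dK,\qquad\Theta=k\sqrt{\ln(2eK/k)} .
\]
Condition all points to lie in $\BB_n$. This changes probabilities by at most $MC_0B^n$. Multiply the points by $\sqrt n$ and append a coordinate equal to $1$. Now $x_i\in\RR^d$, $\|x_i\|^2\le d$, and a community is a $K\times d$ matrix $W$. Let $\mu$ be the average of the laws of the $x_i$.

\subsection{Walls and Gaussian noise}

For $z\in\RR^K$, let $h(z)$ be the sum of the $k$ largest numbers among $|z_1|,\dots,|z_K|$. This is a norm, and the record of $W$ at $x$ is $v(Wx)$, where $v=\nabla h$. The function $v$ is constant on open convex cones, called \emph{cells}. Put
\[
\mathcal A=\{e_j\pm e_l:j<l\}\cup\{2e_j\},\qquad|\mathcal A|=K^2 .
\]
Across a wall between two cells, $v$ jumps by $\pm a$ for some $a\in\mathcal A$, and the wall lies in $a^\perp$.

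For a positive definite $\Sigma$, write $|a|_\Sigma^2=a^\top\Sigma a$. Let $\gamma_a(z,\Sigma)$ be the integral of the $N(z,\Sigma)$ density over all walls in $a^\perp$, divided by $\|a\|$. Differentiation of the jumps of $v$ gives the first formula below, with $\zeta\sim N(0,\Sigma)$. Integration over the whole of $a^\perp$ gives the second:
\begin{equation}\label{walls}
\nabla^2\,\EE h(z+\zeta)=\sum_{a\in\mathcal A}\gamma_a(z,\Sigma)\,aa^\top,\qquad
|a|_\Sigma\,\gamma_a(z,\Sigma)\le\varphi\Big(\frac{(a,z)}{|a|_\Sigma}\Big).
\end{equation}
For $0\le q\le1/2$, let $\zeta_1\sim N(0,q\Sigma)$ and $\zeta_2\sim N(0,(1-q)\Sigma)$ be independent. Define the \emph{instability}
\[
J_q(z,\Sigma)=\PP\big(v(z+\zeta_1+\zeta_2)\ne v(z+\zeta_1-\zeta_2)\big).
\]

\begin{proposition}\label{crossing}
(a) $J_q(z,\Sigma)\le\sqrt{2\pi}\sum_a|a|_\Sigma\,\gamma_a(z,\Sigma)$.

(b) If $z$ lies in a cell, then $\PP(v(z+\zeta_1)\ne v(z))\le4J_q(z,\Sigma)$.
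\end{proposition}

\begin{proof}
(a) We use the rotation argument of \cite{Kane}. Join the two points by the path $z+\zeta_1+\zeta_2\cos t+\zeta_2'\sin t$, $0\le t\le\pi$, where $\zeta_2'$ is an independent copy of $\zeta_2$. At each time the position is $N(z,\Sigma)$, and the velocity is $N(0,(1-q)\Sigma)$ and independent of the position. By Rice's formula, the expected number of crossings of the walls in $a^\perp$ is
\[
\pi\,\gamma_a(z,\Sigma)\,\EE|(a,\zeta_2)|\le\sqrt{2\pi}\,|a|_\Sigma\,\gamma_a(z,\Sigma).
\]

(b) The cells are convex, so multiplying $\zeta_2$ by a factor in $[0,1]$ cannot increase the probability of disagreement. We may thus assume that $\zeta_2$ has the same covariance as $\zeta_1$. The points $z+\zeta_1\pm\zeta_2$ are then independent, and their common law is symmetric about $z$. Let $b$ be the probability that this law gives to the complement of the cell of $z$. Every other cell is a convex set missing $z$, and has probability at most $1/2$. Hence the two points disagree with probability at least $b/2$. Their midpoint $z+\zeta_1$ leaves the cell of $z$ with probability at most $2b$.
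\end{proof}

\subsection{Consequences of the SmAC property}

Call $W$ \emph{integral} if its entries are integers of absolute value at most $e^{n^3}$ and $W^\top a\ne0$ for all $a\in\mathcal A$.

\begin{proposition}\label{smac}
Put $\xi=A^n/n$.

(a) $\mu\{x:|(u,x)|\le2\xi\}\le2C_0B^n$ for every unit vector $u\in\RR^d$.

(b) Every probability measure $\mu'\le n^2\mu$ satisfies $\det\int xx^\top d\mu'\ge(A^2/2)^d$.

(c) There is a constant $C_2$ such that, if $M>C_2D$, the following holds with probability at least $1-e^{-cn}$. For every community there is an integral matrix that has the same records at all but $C_2D$ data points.
\end{proposition}

\begin{proof}
(a) If the first $n$ coordinates of $u$ have norm less than $1/(4\sqrt n)$, the slab misses the ball of radius $\sqrt n$. Otherwise its width is at most $16\xi\sqrt n$, and it takes up at most a fraction $16\xi\sqrt n\le A^n$ of the ball.

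(b) The determinant equals $\det S$, where $S$ is the covariance matrix of the first $n$ coordinates under $\mu'$. By (a), $S$ is nonsingular. The ellipsoid $\{y:y^\top S^{-1}y\le2n\}$, centred at the mean, has $\mu'$-measure at least $1/2$. Its $\mu$-measure therefore exceeds $2C_0B^n$. So its volume relative to the ball, which is $2^{n/2}(\det S)^{1/2}$, exceeds $A^n$.

(c) A small change of $W$ preserves the records, so we may assume that all $W^\top a$ are nonzero. Put $u_a=W^\top a/\|W^\top a\|$. Call $x_i$ \emph{marginal} if $|(u_a,x_i)|\le\xi$ for some $a$.

All the $u_a$ lie in one $K$-dimensional subspace. Describe them by an orthonormal basis of this subspace and by their coordinates in it, which is $dK+K^3\le2D$ numbers in $[-1,1]$. Round these numbers to multiples of $\xi/n^3$ and normalise the resulting vectors. This produces one of at most $e^{CnD}$ tuples $(u_a')$, and every marginal point satisfies $|(u'_a,x_i)|\le2\xi$ for some $a$. For a fixed tuple, (a) and independence show that $l$ or more points do so with probability at most $(2MK^2C_0B^n)^l\le e^{-cnl}$. For a large integer $C_2$, with probability at least $1-e^{-cn}$, no community has more than $C_2D$ marginal points.

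Put $N=\lceil d/\xi\rceil$. Enclose each non-marginal point in a cube of the lattice $N^{-1}\mathbb Z^d$. All the signs of $a^\top Wx$ are constant on this cube. Prescribing these signs at the corners of the cubes gives a feasible system of strict homogeneous linear inequalities in $D$ unknowns. After multiplication by $N$, its coefficients are integers of size $e^{O(n)}$. By Cramer's rule, it has an integer solution of size $e^{O(nD)}\le e^{n^3}$. By convexity, this solution has the same nonzero signs at all non-marginal points, and these signs determine the records.
\end{proof}

\subsection{Noise adapted to a community}

Positive weights $\omega=(\omega_a)_{a\in\mathcal A}$ define
\[
\Sigma=\Big(\sum_a\omega_aaa^\top\Big)^{-1},\qquad\lambda_a=\omega_a|a|_\Sigma^2,\qquad
p_a=|a|_\Sigma\int\gamma_a(Wx,\Sigma)\,d\mu(x).
\]
Here $\lambda_a\le1$ and $\sum\lambda_a=K$. The number $p_a$ measures how often the noise crosses the walls in $a^\perp$. We choose the weights so that $p_a$ is essentially proportional to $\lambda_a$. This is a nonlinear version of Lewis's construction \cite{Lewis}.

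Fix $\varepsilon\in(0,1/20)$. Let $\mathcal S$ be the set of weight vectors whose entries are integer powers of $e^{1/(nK)}$ lying in $[e^{-n^4},e^{n^4}]$. Then $|\mathcal S|\le n^{6K^2}\le e^D$.

\begin{proposition}\label{noise}
For every integral $W$ there is $\omega\in\mathcal S$ such that

(a) $\int J_{q(x)}(Wx,\Sigma)\,d\mu(x)\le6\varepsilon$ for every measurable function $q$ with values in $(0,1/2]$;

(b) $p_a\ge\varepsilon\lambda_a/(4K)$ whenever $\lambda_a\ge1/n$.
\end{proposition}

\begin{proof}
Map $\omega$ to the vector with entries $Kp_a/(\varepsilon|a|_\Sigma^2)$, truncated to $[e^{-n^4},e^{n^4}]$. This is a continuous map of a cube into itself. At a fixed point, which exists by Brouwer's theorem,
\begin{equation}\label{fixed}
p_a\le\varepsilon\lambda_a/K\ \text{ if }\omega_a<e^{n^4},\qquad p_a\ge\varepsilon\lambda_a/K\ \text{ if }\omega_a>e^{-n^4}.
\end{equation}
If $\omega_a=e^{n^4}$, then $|a|_\Sigma^2\le e^{-n^4}$. As $\|W^\top a\|\ge1$, formula \eqref{walls} and Proposition~\ref{smac}(a) give $p_a\le3C_0B^n$. Thus $\sum p_a\le2\varepsilon$, and by Proposition~\ref{crossing}(a)
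\begin{equation}\label{unrounded}
\int J_{q(x)}(Wx,\Sigma)\,d\mu\le2\sqrt{2\pi}\,\varepsilon<1/2 .
\end{equation}

Next we bound $\Sigma$ from above. If $v(z+\zeta)=v(z-\zeta)=v$, then
\[
2h(\zeta)\le h(z+\zeta)+h(z-\zeta)=2(v,z)\le2h(z).
\]
For $z=Wx$ this implies $\|\zeta\|_\infty\le De^{n^3}$. So \eqref{unrounded} with $q=0$ forces $\Sigma_{jj}\le4D^2e^{2n^3}$ for all $j$. It follows that $\lambda_a<1/(2n)$ if $\omega_a=e^{-n^4}$. By \eqref{fixed}, $p_a\ge\varepsilon\lambda_a/K$ whenever $\lambda_a\ge1/(2n)$.

Round $\omega$ down to an element of $\mathcal S$. The new covariance satisfies $\Sigma\le\Sigma'\le e^{1/(nK)}\Sigma$. Its Gaussian density is therefore everywhere at least $e^{-1/(2n)}$ times the old one. Hence $p_a'\ge p_a/2$ and $\lambda'_a\le2\lambda_a$, which gives (b). The law of $(\zeta_1,\zeta_2)$ changes by at most $1/n$ in total variation, so \eqref{unrounded} gives (a).
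\end{proof}

Put
\[
T=\int xx^\top d\mu,\qquad\Gamma=\frac{(I+T)^{-1}}{2d},\qquad q(x)=x^\top\Gamma x\in(0,1/2].
\]
For an integral $W$, take $\omega$ from Proposition~\ref{noise} and set
\[
W'=W+\Sigma^{1/2}G\,\Gamma^{1/2},
\]
where $G$ is now a standard Gaussian $K\times d$ matrix. Then $W'x-Wx\sim N(0,q(x)\Sigma)$. We call the law $\rho_W$ of the pair $(\omega,W')$ the \emph{cloud} of $W$.

\subsection{The volume estimate}

\begin{proposition}\label{volume}
There is a measure $\Pi$ of total mass at most $1$ on $\mathcal S\times\RR^{K\times d}$, absolutely continuous in the second variable and independent of the sample, such that
\[
\rho_W(\mathcal E)\le(C\Theta/\varepsilon)^D\,\Pi(\mathcal E)+o(1)
\]
uniformly over integral matrices $W$ and measurable sets $\mathcal E$.
\end{proposition}

\begin{proof}
\emph{Step 1: the measure.} Let $Q\subset\RR^{K\times d}$ be the convex body with support function $V\mapsto\int h(Vx)\,d\mu$. The norm $h$ is the maximum of $2^k\binom Kk$ linear forms of norm $\sqrt k$. Hence $\EE\int h(Gx)\,d\mu\le\sqrt{2d}\,\Theta$. Urysohn's inequality \cite{Schneider} bounds $(\vol Q/\vol\BB_D)^{1/D}$ by this expectation divided by $\EE\|G\|_F$. Thus
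\[
\vol Q\le\mathcal V:=\big(C\Theta/(K\sqrt d)\big)^D .
\]
For $\omega\in\mathcal S$, consider the smooth convex function
\[
\Psi_\omega(V)=\int\EE h\big(Vx+\sqrt{1-q(x)}\,\zeta\big)\,d\mu(x),\qquad\zeta\sim N(0,\Sigma).
\]
Its gradient takes values in $Q$ and is injective on the set where the Hessian is nonsingular. So $\int\det\nabla^2\Psi_\omega\le\mathcal V$. Let $\Pi$ have density $\det\nabla^2\Psi_\omega(V)/(|\mathcal S|\mathcal V)$ at $(\omega,V)$.

\emph{Step 2: the walls persist in the cloud.} Fix an integral $W$ and its weights. For $a\in\mathcal A$, put
\[
f_{a,x}(u)=|a|_\Sigma\,\gamma_a\big(Wx+\Sigma^{1/2}u,(1-q(x))\Sigma\big),\qquad
P_a=\int f_{a,x}(G\Gamma^{1/2}x)\,d\mu(x).
\]
Then $\EE P_a=p_a$. We can write $f_{a,x}(u)=\EE f^0(u+g/2)$, where $g$ is standard Gaussian and $f^0$ is defined in the same way with covariance $(3/4-q(x))\Sigma\ge\Sigma/4$. By \eqref{walls}, $0\le f^0\le1$. Since $\nabla f_{a,x}(u)=2\EE[gf^0(u+g/2)]$, we get $f_{a,x}\le1$ and $\|\nabla f_{a,x}\|^2\le4f_{a,x}$.

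As $\Gamma^{1/2}T\Gamma^{1/2}\le I/(2d)$, the Cauchy--Schwarz inequality gives $\|\nabla_GP_a\|_F^2\le2P_a/d$. By the inequalities of Poincar\'e and Chebyshev,
\[
\PP(P_a<p_a/2)\le8/(dp_a).
\]
Let $\mathcal A'$ be the set of $a$ with $\lambda_a\ge1/n$ and $P_a\ge p_a/2$. By Proposition~\ref{noise}(b),
\[
\EE\sum_{a\notin\mathcal A'}\lambda_a\le\frac{K^2}n+\frac{32K^3}{\varepsilon d}=o(1).
\]
So this sum is at most $1/2$ with probability $1-o(1)$. We work on that event. The inequality $\det(I-S)\ge1-\tr S$, valid for $0\le S\le I$, yields
\begin{equation}\label{survive}
\det\sum_{a\in\mathcal A'}\omega_aaa^\top\ge\tfrac12(\det\Sigma)^{-1}.
\end{equation}

\emph{Step 3: the Hessian.} By \eqref{walls} and the bound $P_a\ge\varepsilon\lambda_a/(8K)$ on $\mathcal A'$,
\[
\nabla^2\Psi_\omega(W')\ge\sum_{a\in\mathcal A'}\frac{P_a}{|a|_\Sigma}\,aa^\top\otimes T_a\ge\frac\varepsilon{8K}\sum_{a\in\mathcal A'}\omega_a|a|_\Sigma\,aa^\top\otimes T_a .
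\]
Here $T_a$ is the second moment matrix of the probability measure with density $f_{a,x}(G\Gamma^{1/2}x)/P_a\le8Kn/\varepsilon\le n^2$ relative to $\mu$. Proposition~\ref{smac}(b) gives $\det T_a\ge(A^2/2)^d$.

Put $S_0=\sum_{\mathcal A'}\omega_a|a|_\Sigma\,aa^\top$. Any $K$ linearly independent vectors from $\mathcal A$ have a nonzero integer determinant. By Hadamard's inequality, the product of their norms $|a|_\Sigma$ is at least $(\det\Sigma)^{1/2}$. Comparing the Cauchy--Binet expansions of $\det S_0$ and of the determinant in \eqref{survive} term by term, we find
\[
\det S_0\ge\tfrac12(\det\Sigma)^{-1/2}.
\]
If $\sum b_ab_a^\top=I$, the operator Jensen inequality for the logarithm \cite{Bhatia} gives
\[
\ln\det\sum b_ab_a^\top\otimes T_a\ge\sum\|b_a\|^2\ln\det T_a .
\]
Apply it to $b_a=(\omega_a|a|_\Sigma)^{1/2}S_0^{-1/2}a$, for which $\sum\|b_a\|^2=K$. The result is
\[
\det\nabla^2\Psi_\omega(W')\ge\Big(\frac\varepsilon{8K}\Big)^D(\det S_0)^d\Big(\frac{A^2}2\Big)^D\ge\Big(\frac{\varepsilon A^2}{32K}\Big)^D(\det\Sigma)^{-d/2}.
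\]

The density of $\Pi$ at $(\omega,W')$ is therefore at least $(c\varepsilon\sqrt d/\Theta)^D(\det\Sigma)^{-d/2}$. Since $\tr T\le d$, we have $\det\Gamma^{-1}\le(4d)^d$, and the Gaussian density of $W'$ is everywhere at most $d^{D/2}(\det\Sigma)^{-d/2}$. The ratio of the two densities is at most $(C\Theta/\varepsilon)^D$ on an event of $\rho_W$-probability $1-o(1)$.
\end{proof}

The determinant of $\Sigma$ has cancelled. This is why the estimate is insensitive to the scales of the experts.

\subsection{The counting theorem}

\begin{theorem}\label{count}
Let $x_1,\dots,x_M$ be independent SmAC points with $n\le M=e^{o(n)}$. Let $K_n=o(n^{1/3})$ and $\eta>0$. There is a constant $C$, depending only on $\eta$ and the SmAC constants, such that the following holds with high probability. For all $1\le k\le K\le K_n$ and every decision rule, the communities of $K$ experts with this rule select at most
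\[
\Big(Ck\sqrt{\ln(2eK/k)}\Big)^{(n+1)K}e^{\eta M}
\]
different subsets of the data.
\end{theorem}

\begin{proof}
It suffices to treat one pair $(k,K)$ with failure probability $O(e^{-cn})$. Choose $\delta\in(0,1)$ with $\delta+24\delta\ln(1/\delta)\le\eta$. Then choose $\varepsilon$ so small that $6\sqrt\varepsilon\le\delta$ and $(e\sqrt\varepsilon/\delta)^\delta\le e^{-3}$. Let $N=(C\Theta/\varepsilon)^D$ be the factor in Proposition~\ref{volume}. We may assume $N\le e^M$ and $M>C_2D$, since otherwise the bound $2^M$ suffices.

For a pair $(\omega,V)$, define
\[
\ell(x)=\PP\big(v(Vx+\zeta)\ne v(Vx-\zeta)\big),\qquad\zeta\sim N(0,(1-q(x))\Sigma).
\]
Call the pair \emph{deceptive} if $\int\ell\,d\mu\le\sqrt\varepsilon$ but $\sum_i\ell(x_i)>\delta M$. By Chernoff's bound, a fixed pair is deceptive with probability at most $(e\sqrt\varepsilon/\delta)^{\delta M}\le e^{-3M}$. So with probability at least $1-e^{-M}$, the deceptive pairs have $\Pi$-measure at most $e^{-2M}$. Fix a sample with this property and that of Proposition~\ref{smac}(c).

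Let a community select $E$, and let $W$ be its integral replacement. By Proposition~\ref{volume}, deceptive pairs have $\rho_W$-measure $o(1)$. The mean of $\ell(x)$ over the cloud is $J_{q(x)}(Wx,\Sigma)$. By Proposition~\ref{noise}(a), the pairs with $\int\ell\,d\mu>\sqrt\varepsilon$ have $\rho_W$-measure at most $6\sqrt\varepsilon\le\delta$. Averaging $\sum_i\ell(x_i)$ over the cloud, we obtain
\[
\sum_iJ_{q(x_i)}(Wx_i,\Sigma)\le3\delta M .
\]
By Proposition~\ref{crossing}(b), $W'$ changes on average at most $12\delta M$ of the records that $W$ shares with the original community. With probability at least $1/2$, the set selected by $W'$ therefore differs from $E$ in at most $r=24\delta M+C_2D$ places. By Proposition~\ref{volume} again, the pairs with this property have $\Pi$-measure at least $1/(4N)$.

Any one pair has this property for at most $\sum_{j\le r}\binom Mj\le\delta^{-r}e^{\delta M}$ sets $E$. The total mass of $\Pi$ is at most $1$, so the number of selected sets is at most
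\[
4N\delta^{-r}e^{\delta M}\le4N\delta^{-C_2D}e^{\eta M}.\qedhere
\]
\end{proof}

\section{The Universal Law}

Let $K_{\rm casc}(E)$ be the least length of a cascade that selects $E$. For odd $k$, let $K_k(E)$ be the least size of a community that selects $E$ by the majority vote of its $k$ most self-confident experts. We have seen that $K_k(E)\le K_{\rm casc}(E)+k$.

\begin{corollary}\label{law}
Let the data be randomly perturbed with a fixed $\sigma$, let \eqref{range} hold, and fix $\eta>0$ and an odd $k$. With high probability, for every $l\in\{0,\dots,M\}$,
\[
\big(H(l/M)-\eta\big)K_*\le K_k(E)\le K_{\rm casc}(E)+k\le\big(H(l/M)+\eta\big)K_* .
\]
The first inequality holds for all but a fraction $e^{-\eta M/2}$ of the sets $E$ of size $l$, and the other two hold for all such sets. The first inequality remains true for any independent SmAC points.
\end{corollary}

\begin{proof}
The last inequality is Theorem~\ref{cascade} with $\eta/2$. For the first, note that $K_*=o(n^{1/3})$ and $K_*\le R$. For $K\le K_*$ we have $\ln(C\Theta)\le\frac12\ln L+O(1)$. By Theorem~\ref{count} with $\eta/4$, the communities of size less than $(H(l/M)-\eta)K_*$ together select at most
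\[
\exp\big[(H(l/M)-3\eta/4+o(1))M\big]
\]
sets. There are at least $e^{MH(l/M)}/(M+1)$ sets of size $l$.
\end{proof}

A family of devices \emph{shatters} the data if it selects every subset. The next statement is a smoothed version, in the sense of Spielman and Teng \cite{ST}, of the Vapnik--Chervonenkis dimension.

\begin{corollary}\label{shatter}
Let $K\to\infty$ with $K\le n^{1/4}$, and fix $\eta\in(0,1/2)$.
\begin{itemize}
\item If $M\le(\frac12-\eta)nK\log_2\ln K$, then cascades of length at most $K$ shatter $M$ randomly perturbed points with high probability, for any fixed $\sigma$ and any original points.
\item If $M\ge(\frac12+\eta)nK\log_2\ln K$, then with high probability such cascades do not shatter $M$ independent SmAC points. Neither do communities of $K$ experts with $k=(\ln K)^{o(1)}$ and any one decision rule.
\end{itemize}
\end{corollary}

\begin{proof}
Shattering passes to subsets, so we may take $M$ equal to the stated bound, up to rounding. Then \eqref{range} holds and $\ln L=(1+o(1))\ln\ln K$. In the first case $K_*\ln2=(1-2\eta+o(1))K$, and Theorem~\ref{cascade} applies. In the second, Theorem~\ref{count} with a small parameter $\eta'$ bounds the number of selected sets by $\exp[(\frac12+o(1))nK\ln\ln K+\eta'M]<2^M$.
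\end{proof}

\section{Conclusion}

For randomly perturbed data with a fixed radius, in the range \eqref{range}, the worst-case cost of correction is governed by the entropy of the set of errors. One linear corrector in a cascade absorbs $(\frac12+o(1))\,n\ln\ln(M/n)$ nats. This rate is reached for every original data set and every placement of the errors, and no independent SmAC sample allows a higher one for typical errors.

This gives a quantitative form to two recommendations of \cite{GGT}. Clustering the errors and arranging the correctors in a cascade can save a factor of order $\ln(M/n)\ln\ln(M/n)$ over parallel correction. A community of linear experts with a fixed number of voters saves nothing more at leading order, for almost all sets of errors.

The guarantees concern the given sample, and the optimal halfspaces come from an existence proof. We do not know whether they can be found in polynomial time. We also leave open whether Theorem~\ref{cascade} holds for all independent SmAC points, and whether the law persists for samples much larger than $n^{4/3}$.

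\begin{thebibliography}{99}

\bibitem{GGT} A. N. Gorban, B. Grechuk, and I. Y. Tyukin, ``Augmented artificial intelligence: a conceptual framework,'' arXiv:1802.02172, 2018.

\bibitem{CMK} M. Csik\'os, N. H. Mustafa, and A. Kupavskii, ``Tight lower bounds on the VC-dimension of geometric set systems,'' \emph{J. Mach. Learn. Res.}, vol. 20, 2019.

\bibitem{MG} M. Marchand and M. Golea, ``On learning simple neural concepts: from halfspace intersections to neural decision lists,'' \emph{Network}, vol. 4, 1993.

\bibitem{GGT21} B. Grechuk, A. N. Gorban, and I. Y. Tyukin, ``General stochastic separation theorems with optimal bounds,'' \emph{Neural Networks}, vol. 138, 2021.

\bibitem{OneShot} B. Grechuk, A. N. Gorban, E. Mirkes, and I. Y. Tyukin, ``One-shot separation theorems,'' arXiv:2612.31976, 2026.

\bibitem{DT} D. L. Donoho and J. Tanner, ``Counting faces of randomly projected polytopes when the projection radically lowers dimension,'' \emph{J. Amer. Math. Soc.}, vol. 22, 2009.

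\bibitem{MZZ} A. Montanari, Y. Zhong, and K. Zhou, ``Tractability from overparametrization: the example of the negative perceptron,'' \emph{Probab. Theory Related Fields}, vol. 188, 2024.

\bibitem{GG} A. Yu. Garnaev and E. D. Gluskin, ``The widths of a Euclidean ball,'' \emph{Dokl. Akad. Nauk SSSR}, vol. 277, 1984.

\bibitem{LM} G. Lecu\'e and S. Mendelson, ``Sparse recovery under weak moment assumptions,'' \emph{J. Eur. Math. Soc.}, vol. 19, 2017.

\bibitem{BC} S. G. Bobkov and G. P. Chistyakov, ``Bounds on the maximum of the density for sums of independent random variables,'' \emph{J. Math. Sci.}, vol. 199, 2014.

\bibitem{HW} D. Haussler and E. Welzl, ``$\varepsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol. 2, 1987.

\bibitem{Nelson} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol. 12, 1973.

\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. AMS, 2001.

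\bibitem{Subag} E. Subag, ``Free energy landscapes in spherical spin glasses,'' \emph{Duke Math. J.}, vol. 173, 2024.

\bibitem{HS} B. Huang and M. Sellke, ``A constructive proof of the spherical Parisi formula,'' arXiv:2311.15495, 2023.

\bibitem{Cover} T. M. Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Trans. Electron. Comput.}, vol. EC-14, 1965.

\bibitem{MD} G. J. Mitchison and R. M. Durbin, ``Bounds on the learning capacity of some multi-layer networks,'' \emph{Biol. Cybern.}, vol. 60, 1989.

\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol. 36, 1989.

\bibitem{MZ} A. Montanari and K. Zhou, ``Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks,'' arXiv:2206.06526, 2022.

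\bibitem{LST} J. Langford and J. Shawe-Taylor, ``PAC-Bayes and margins,'' in \emph{Advances in Neural Information Processing Systems 15}, 2002.

\bibitem{Kane} D. M. Kane, ``The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions,'' \emph{Comput. Complexity}, vol. 20, 2011.

\bibitem{Lewis} D. R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, vol. 63, 1978.

\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge Univ. Press, 2014.

\bibitem{Bhatia} R. Bhatia, \emph{Positive Definite Matrices}. Princeton Univ. Press, 2007.

\bibitem{ST} D. A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol. 51, 2004.

\end{thebibliography}

\end{document}
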